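# LEARNING TO ALIGN IN Õ(√n) ITERATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a new algorithm for training the linear alignment functions of Shalev-Shwartz, Keshet and Singer. Their algorithm decodes all $m$ training examples in every iteration, and takes up to $k=\|\mathbf w^\star\|^2/\epsilon_0$ iterations to bring every cost below $\epsilon_0$. With $n$ features, cutting-plane methods take $O(n\log k)$ iterations. Under the same assumptions and with the same decoder, our randomized algorithm takes $\sqrt n\,\mathrm{polylog}(mnk)$ iterations, plus $\mathrm{poly}(n,\log(mk))$ decodings of single examples. We also prove that if $k\ge n^{3/2}$ and $n$ is large compared with $\log m$, then every randomized algorithm needs $\Omega(m\sqrt{n/\log(mn)})$ decodings. For large training sets, the exponent $1/2$ is therefore optimal.

## 1. INTRODUCTION

An alignment function receives a score and a recording and finds the time at which each note is played. Shalev-Shwartz, Keshet and Singer [20] proposed to rank candidate alignments by a weighted sum of $n$ features, and to learn the weights from $m$ aligned examples. Each example has exponentially many candidates. The learner reaches them through a *decoder*, a dynamic program that returns the top candidate under a given weight vector.

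The main theorem of [20] assumes that some vector $\mathbf w^\star$ ranks each true alignment above every alternative by the square root of that alternative's cost. It states that $k=\|\mathbf w^\star\|^2/\epsilon_0$ iterations suffice to make the cost smaller than $\epsilon_0$ on every training example. An iteration decodes the entire training set, so the total is about $mk$ decodings. Cutting-plane methods replace $k$ by $O(n\log k)$. To our knowledge, no method that works from a decoder has combined a polylogarithmic dependence on $k$ with a smaller power of $n$.

In this paper we lower that power to $\sqrt n$ and show that it cannot be lowered further. We add no assumption to those of [20]. In particular, wrong alignments of zero or tiny cost may have no useful margin. Between iterations our algorithm decodes single examples, and the number of these decodings is a polynomial of high degree in $n$ and $\log(mk)$. The gain therefore applies once $m$ exceeds such a polynomial. We make no claim of practicality.

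**Related work** The bound $k$ is of the perceptron type, and [9] develops the online theory behind it. The bound $O(n\log k)$ follows from cutting-plane methods such as [3, 22]. Fitting every example is an instance of minimizing a maximal loss [21]. Carmon et al. [7] and Asi et al. [2] settled the dimension-free complexity of that problem up to logarithms. Applied to a structured hinge loss, their work gives $\tilde O(mk^{1/3}+k)$ calls to a cost-augmented decoder. Our leading term is smaller once $k$ exceeds $n^{3/2}$ by a polylogarithmic factor, and it uses the ordinary decoder. More recent work treats finite maxima with extra structure [10] and explicitly given binary data [15]. Lee and Sidford [16] solve linear programs in $\tilde O(\sqrt n)$ iterations, but each of their iterations works with the explicit list of constraints, which here is exponentially long.

We borrow several tools. Exponential distributions on convex sets, and their link to barriers, come from [12, 14, 5, 1]. Doubling the weights of violated constraints is due to Clarkson [8]. Cuts past the mean of a log-concave distribution are the basis of [3], and log-concave samples are used in [13] to assess many convex terms at once. Our lower bound combines the hidden chain of [7] with a wall that depends on the hidden directions, an idea of Bubeck et al. [6]. The new ingredient is a cutting-plane learner whose progress is measured against a *translate of its own prior*. We use this learner to build the next prior, under which a longer translation is equally cheap.

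## 2. PROBLEM SETTING

For a positive definite matrix $M$ we write $\|a\|_M=\sqrt{a^\top Ma}$. The dual of a cone $K$ is $K^*=\{a: a\cdot x\ge0\text{ for all }x\in K\}$, and $x\le_K x'$ means $x'-x\in K$. Relative entropy is denoted by $\mathrm{KL}$, and a random vector stands for its law.

The training set is $S=\{(\mathbf z_i,\bar y_i)\}_{i=1}^m$, where $\mathbf z_i$ is an instance and $\bar y_i$ is its true alignment. A feature map $\boldsymbol\phi$ with values in $\mathbb R^n$ and a weight vector $\mathbf w$ define the alignment function

$$f(\mathbf z)=\operatorname*{argmax}_{\bar y}\ \mathbf w\cdot\boldsymbol\phi(\mathbf z,\bar y),$$

with ties broken by an arbitrary fixed rule. The cost satisfies $\gamma(\bar y,\bar y')\ge0$ and $\gamma(\bar y,\bar y)=0$. Put $\mathbf a_i(\bar y)=\boldsymbol\phi(\mathbf z_i,\bar y_i)-\boldsymbol\phi(\mathbf z_i,\bar y)$. As in [20], we assume that some $\mathbf w^\star$ satisfies, for all $i$ and $\bar y$,

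$$\|\boldsymbol\phi(\mathbf z_i,\bar y)\|\le\tfrac12,\qquad \mathbf w^\star\cdot\mathbf a_i(\bar y)\ge\sqrt{\gamma(\bar y_i,\bar y)}.\tag{1}$$

We may take $\mathbf w^\star\ne0$, since otherwise all costs vanish. Let $k=\max\{1,\|\mathbf w^\star\|^2/\epsilon_0\}$. We say that $\mathbf w$ *fits* $S$ if $\gamma(\bar y_i,f(\mathbf z_i))<\epsilon_0$ for every $i$.

A *decoding* takes $i$ and $\mathbf w$ and returns $\bar y=f(\mathbf z_i)$, its cost, and $\mathbf a_i(\bar y)$. An *iteration* decodes all $m$ examples under one weight vector.

Sec. 3 presents the algorithm and the theorems. Sec. 4 analyzes the central subroutine, and Sec. 5 proves the upper bounds. Sec. 6 implements the sampling steps. Sec. 7 proves the lower bound, and Sec. 8 lists open questions.

## 3. THE LEARNING ALGORITHM

We work in dimension $d=n+2$ and write a point as $x=(\tau(x),h(x),\mathbf w(x))$. Define the closed convex cones

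$$K_0=\{\tau\ge0,\ \|\mathbf w\|\le h\},\qquad K_i=\{\tau+\mathbf w\cdot\mathbf a_i(\bar y)\ge0\ \text{ for all }\bar y\}.$$

Let $K_I=K_0\cap\bigcap_{i\in I}K_i$ and $K=K_{\{1,\dots,m\}}$. One decoding under $\mathbf w(x)$ tests whether $x\in K_i$. If the test fails, it also gives a *separator*, that is, a vector $a\in K_i^*$ with $a\cdot x<0$. The cone $K_0$ is explicit. By Eq. (1), the point $u=(0,\|\mathbf w^\star\|,\mathbf w^\star)$ lies in $K$.

The state of the algorithm is a *frame* $(x,Z,\Sigma,g)$. Here $x,g\in\mathbb R^d$, the matrix $\Sigma$ is positive definite, and $Z$ is a random vector with a log-concave density. A frame has three properties.

* **(P1)** $\mathbb E ZZ^\top\preceq\Sigma$.
* **(P2)** $x+\xi\in K$ whenever $\|\xi\|_{\Sigma^{-1}}\le1$. Equivalently, $\|a\|_\Sigma\le a\cdot x$ for all $a\in K^*$.
* **(P3)** For all $v\in K$, both $\mathrm{KL}(Z+v\,\|\,Z)$ and $\|v\|_{\Sigma^{-1}}$ are at most $g\cdot v$.

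Thus $Z$ is narrow compared with the slack of every constraint at $x$, and $g$ prices the translations of $Z$. We measure a frame by

$$\Psi=\tau(x)\,(g\cdot u).$$

The initial frame has $x_0=(1,1,\mathbf 0)$ and $\Sigma=\frac12\mathrm{Id}$. Its $Z$ has density proportional to $e^{-\beta\|\xi\|}$ with $\beta=\sqrt{2(d+1)}$, and $g=\sqrt2\beta\,(1,1,\mathbf 0)$. Property (P1) holds with equality. Property (P2) holds because $K$ is defined by linear forms of norm at most $\sqrt2$ that equal $1$ at $x_0$. Property (P3) holds because both quantities are at most $\beta\|v\|$, and $\|v\|\le\sqrt2(\tau(v)+h(v))$ on $K_0$. Initially $\Psi\le4\sqrt n\,\|\mathbf w^\star\|$.

The algorithm proceeds in stages, each of which halves $\Psi$ in expectation. Given a confidence parameter $\delta\in(0,1/2)$, stage $s$ uses

$$\delta_s=\frac{\delta}{4s^2},\qquad \Lambda=\Big\lceil\log_2\frac{8md}{\delta_s}\Big\rceil,\qquad \Gamma=2\lceil\sqrt d\,\rceil,\qquad T=50000\,\Lambda^3\Gamma .$$

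For $\ell$ in the interior of $K_I^*$, let $\nu_{I,\ell}$ be the distribution on $K_I$ with density proportional to $e^{-\ell\cdot\xi}$. Denote its mean by $c_\ell$ and its covariance by $C_\ell$. We say that $\ell$ *matches* a point $p$ if

$$\|c_\ell-p\|_{C_\ell^{-1}}\le 1/(20\Lambda).$$

The subroutine Center of Sec. 4 takes $I$ and returns a point $p\in K$ and a matching $\ell$ for which $\ell\cdot u$ is small. A stage calls it $J$ times and obtains pairs $(\ell_j,p_j)$. Let $X_j\sim\nu_{I_j,\ell_j}$ be independent, with covariances $C_j$. The algorithm computes estimates with $C_j\preceq\hat C_j\preceq2C_j$, sets $\hat C=(\sum_j\hat C_j^{-1})^{-1}$, and forms the next frame

$$x'=10\sum_jp_j,\quad Z'=\hat C\sum_j\hat C_j^{-1}(X_j-p_j),\quad \Sigma'=2\hat C,\quad g'=\sum_j\ell_j .\tag{2}$$

Fig. 1 gives the pseudo-code. The sample size $M$ is polynomial in $n$, $s$ and $\Lambda$, and is fixed in Sec. 5.

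---

**Input:** training set $S$; accuracy $\epsilon_0$; confidence $\delta$

**Initialize:** the initial frame

**For** $s=1,2,\dots$ **do:**

1. Set $G=\{1,\dots,m\}$.
2. For $j=1,2,\dots$, until $G$ is empty:
   * Draw a list $I_j$ of $M$ independent uniform indices from $G$.
   * Set $(\ell_j,p_j)=\mathrm{Center}(I_j)$.
   * Draw $r=14\Lambda$ independent points from $\nu_{I_j,\ell_j}$. Remove from $G$ each $i$ for which $K_i$ contains all of them.
3. Replace the frame by the one in Eq. (2).
4. Round each coordinate of $\sqrt n\,\mathbf w(x)/\tau(x)$ to the nearest integer. If the resulting vector fits $S$, **output** it.

**Figure 1.** The learning algorithm.

---

Our main result bounds the work done by this algorithm, which is told neither $\mathbf w^\star$ nor $k$.

**Theorem 1.** *Assume Eq. (1), and let $s_\star=\lceil\log_2(12\sqrt{nk}/\delta)\rceil$. With probability at least $1-\delta$, the algorithm of Fig. 1 outputs a vector that fits $S$ after*

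$$O\big(\sqrt n\; s_\star\log^4(mns_\star/\delta)\big)$$

*iterations and $\mathrm{poly}(n,\log(mk/\delta))$ further decodings.*

The output also generalizes. Write $\mathrm{risk}(f)=\mathbb E_{(\mathbf z,\bar y)\sim Q}\,\gamma(\bar y,f(\mathbf z))$. The next statement is the counterpart of the risk bound of [20]. It follows from a standard counting argument, and we do not claim the rate as new.

**Theorem 2.** *Let $S$ be drawn i.i.d. from $Q$. Assume that one vector $\mathbf w^\star$ satisfies Eq. (1) almost surely and that $\gamma\le L$. With probability at least $1-2\delta$, the output satisfies*

$$\mathrm{risk}(f)\le\epsilon_0+O\big(Ln\log^2(mnk/\delta)/m\big).$$

Finally, the factor $m\sqrt n$ in the number of decodings is unavoidable.

**Theorem 3.** *Let $m,n,k$ be such that*

$$T_0=\Big\lfloor\min\Big\{\tfrac18\sqrt{n/\ln(16mn)},\ (k/288)^{1/3}\Big\}\Big\rfloor\ge16 .$$

*Consider any randomized algorithm that accesses the examples only through at most $mT_0/8$ decodings. There is a problem with $m$ examples and $n$ features, satisfying Eq. (1) with $\|\mathbf w^\star\|^2/\epsilon_0\le k$, on which its output fits $S$ with probability at most $1/4$.*

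For $k\ge n^{3/2}$ the first term attains the minimum. If $k$ is also polynomial in $n$, and $m$ is a sufficiently large power of $n$, then Thms. 1 and 3 show that the optimal number of decodings is $\tilde\Theta(m\sqrt n)$.

## 4. THE CENTERING PROCEDURE

We use three known facts.

**Fact A** [18]. Linear images of log-concave distributions are log-concave. A real log-concave variable with standard deviation $\sigma>0$ has density at most $1/\sigma$. It falls below its mean with probability at least $1/e$.

**Fact B** [4]. Let $\mu$ have mean $\bar\mu$ and a density equal to a log-concave function times $\exp(-\frac12\|\xi\|^2_{V^{-1}})$. Then its covariance is at most $V$. Applying this to all exponential tilts of $\mu$ gives $\ln\mathbb E_\mu e^{\theta\cdot(\xi-\bar\mu)}\le\frac12\|\theta\|_V^2$.

**Fact C** [12, 5]. The function $F(\ell)=\ln\int_{K_I}e^{-\ell\cdot\xi}d\xi$ is a self-concordant barrier on the interior of $K_I^*$. Its gradient is $-c_\ell$, its Hessian is $C_\ell$, and $F(t\ell)=F(\ell)-d\ln t$.

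Put $H(p)=\inf_\ell\{F(\ell)+\ell\cdot p\}$ for $p$ in the interior of $K_I$. This function is monotone in the order of $K_I$, and $H(tp)=H(p)+d\ln t$. Homogeneity gives $\ell\cdot c_\ell=\|\ell\|^2_{C_\ell}=d$. A self-concordant function is within $1$ of its infimum wherever its Newton decrement is at most $1/2$ [19, Sec. 4.1]. Hence, if $\ell$ matches $p$, then

$$\ell\cdot p\le2d,\qquad F(\ell)+\ell\cdot p\le H(p)+1.\tag{3}$$

The Dikin ellipsoid $\{\ell+\theta:\|\theta\|_{C_\ell}\le1\}$ lies in $K_I^*$ [19, Sec. 4.1]. Also, translating $X\sim\nu_{I,\ell}$ by $v\in K_I$ multiplies its density by $e^{\ell\cdot v}$ on $v+K_I$. Therefore

$$\|v\|_{C_\ell^{-1}}\le\ell\cdot v=\mathrm{KL}(X+v\,\|\,X)\qquad\text{for all }v\in K_I.\tag{4}$$

The procedure, shown in Fig. 2, keeps a distribution $\mu$ on $\mathbb R^d$ and a point $p$. The mean $\bar\mu$ of $\mu$ proposes a step $b$. If the step raises $H$ enough, we try to take it. Otherwise we shift $\mu$ towards steps that would. To *tilt along* $\theta$ means to multiply $\mu$ by $e^{\lambda\theta\cdot\xi}$. Every multiplication is followed by normalization. The parameters are

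$$\lambda=\frac1{2T^3},\qquad N=\frac{2dT^4}{\Gamma},\qquad \pi=\frac{32T}{N}\le\frac12 .$$

---

**Input:** list $I$; current frame $(x,Z,\Sigma,g)$

**Initialize:** $\mu$ is the law of $Z$ multiplied by $\exp(-\|\xi\|^2_{\Sigma^{-1}}/(2T^2))$; $p=25\Lambda x$; every example has weight $1$

**Repeat** the following round until $N$ low rounds are complete:

1. Compute $b$ with $\|b-(\bar\mu-\mathbb EZ)\|_{\Sigma^{-1}}\le1/(4T)$.
2. *(Shallow cut.)* If $\tau(b)>\tau(x)/T$, tilt along $-(1,0,\mathbf 0)/\tau(x)$ and end the round. Otherwise draw $T^2$ independent examples in proportion to the weights. Test $x+Tb$ against their cones and against $K_I$. If a separator $a$ is found, tilt along $a/(a\cdot x)$ and end the round.
3. *(Push.)* Find $\ell$ that matches $p+b$. The round is *high* if $\ell\cdot b\ge\Gamma$ and *low* otherwise. Mark a low round with probability $\pi$. If the round is low and unmarked, tilt along $\ell/(2d)$ and end the round.
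4. *(Deep cut.)* Test $22x+b$ against $K_1,\dots,K_m$. If a separator $a$ is found, multiply $\mu$ by $\exp(-\frac1{10}\max\{0,-a\cdot\xi/(a\cdot x)\})$ and end the round.
5. *(Record or move.)* If the round is low, record $(\ell,p+b)$. If it is high, set $p\leftarrow p+b$ and double the weight of each $i$ with $x+Tb\notin K_i$.

**Output:** a uniformly random recorded pair

**Figure 2.** The procedure Center.

---

Only steps 4 and 5 decode the whole training set. We say that a call *fails* if one of the following happens.

* **(F1)** A sample or an estimate is faulty, in the sense of Sec. 6.
* **(F2)** A round survives step 2 although the examples with $x+Tb\notin K_i$ carry more than a $1/T$ fraction of the weight.
* **(F3)** The number of marks lies outside $[16T,64T]$.

**Lemma 1.** *Unless it fails, Center performs at most $14T^5$ rounds and $O(T)$ iterations, and its output $(\ell,p)$ satisfies*

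$$x\le_Kp\le_K2T^3x,\qquad \tau(p)\le26\Lambda\,\tau(x).$$

*Moreover, $\mathbb E[(\ell\cdot u)\mathbf 1\{\text{no failure}\}]\le96\,\Gamma\,(g\cdot u)/T$.*

*Proof.* By (P3), $g\cdot u>0$. Let $v=Tu/(g\cdot u)$, so that $v\in K$, $\tau(v)=0$ and $g\cdot v=T$. Our potential is

$$\Pi=\mathrm{KL}(Z+v\,\|\,\mu)\ge0 .$$

Multiplying $\mu$ by $e^{-U}$ changes $\Pi$ by $\mathbb EU(Z+v)+\ln\mathbb E_\mu e^{-U}$. By (P1) and (P3), the initial value is at most $T+(d+T^2)/T^2\le2T$. Every $U$ that we use is convex, so Fact B always applies with $V=T^2\Sigma$.

Consider the rounds before the first failure that begin with fewer than $T$ moves made. We show below that the $T$th move never occurs.

*Tilts.* If $\|\theta\|_\Sigma\le1$, then Fact B and step 1 show that a tilt along $\theta$ changes $\Pi$ by at most

$$\lambda\,\theta\cdot(\bar\mu-\mathbb EZ-v)+\tfrac12\lambda^2T^2\le\lambda\Big(\theta\cdot b-\theta\cdot v+\frac1{2T}\Big).\tag{5}$$

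In a shallow cut, $\|\theta\|_\Sigma\le1$ by (P2), $\theta\cdot b<-1/T$, and $\theta\cdot v\ge0$. So $\Pi$ drops by at least $1/(4T^4)$.

In step 3, the point $p+b$ is $25\Lambda x$ plus at most $T$ steps, each of which lies in $K_I-x/T$. Hence $p+b-x\in K_I$, and $p+b$ is interior to $K_I$. Since $\ell\in K_I^*\subseteq K^*$, (P2) and Eq. (3) give

$$\|\ell\|_\Sigma\le\ell\cdot x\le\ell\cdot(p+b)\le2d.$$

So Eq. (5) applies to a push. As $\ell\cdot b<\Gamma$ and $d/T\le\Gamma$, a push changes $\Pi$ by at most $\frac\lambda{2d}(2\Gamma-\ell\cdot v)$.

*Deep cuts.* Put $\theta=a/(a\cdot x)$ and $U(\xi)=\frac1{10}\max\{0,-\theta\cdot\xi\}$. We have $\theta\cdot v\ge0$, and $\mathbb E|\theta\cdot Z|\le1$ by (P1) and (P2). Thus $\mathbb EU(Z+v)\le1/10$. Also $\theta\cdot b<-22$, so $\theta\cdot\bar\mu<-20$. By Fact A, $U\ge2$ on a set of $\mu$-measure at least $1/e$. The change in $\Pi$ is at most

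$$\tfrac1{10}+\ln\big(1-(1-e^{-2})/e\big)<-\tfrac14 .$$

There are at most $N$ pushes, and $N\lambda\Gamma/d=T$. Summing all the changes, we find that at every moment

$$\Pi+\frac{\#\text{deep}}4+\frac{\#\text{shallow}}{4T^4}+\frac\lambda{2d}\sum_{\text{pushes}}\ell\cdot v\ \le\ 3T .$$

Every term on the left is nonnegative. Therefore

$$\#\text{deep}\le12T,\qquad\#\text{shallow}\le12T^5,\qquad\sum_{\text{pushes}}\ell\cdot v\le6N\Gamma.\tag{6}$$

*Moves.* The variational formula for relative entropy and Fact B give, for every $\theta$,

$$\theta\cdot(\mathbb EZ+v-\bar\mu)\le\Pi+\tfrac12T^2\|\theta\|_\Sigma^2 .$$

Hence $\|\mathbb EZ+v-\bar\mu\|_{\Sigma^{-1}}\le T\sqrt{6T}$. Together with $\|v\|_{\Sigma^{-1}}\le T$, this gives $\|b\|_{\Sigma^{-1}}\le T^2$. So $b\le_KT^2x$ by (P2). After at most $T$ moves, we thus have $p\le_K(25\Lambda+T^3)x$, and $H(p)$ has grown by at most $d\ln(1+T^3)$.

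On the other hand, Eq. (3) shows that each move satisfies

$$H(p+b)\ge F(\ell)+\ell\cdot p+\ell\cdot b-1\ge H(p)+\Gamma-1 .$$

Since $T(\Gamma-1)\ge10^5\Lambda^3d>d\ln(1+T^3)$, the $T$th move cannot occur.

The number of rounds is now at most $N+12T^5+13T\le14T^5$. A round that reaches step 4 is a move, a deep cut or a marked round. There are at most $77T$ of these, and each uses at most two iterations.

*The recorded points.* Without (F2), a move multiplies the total weight by at most $1+1/T$. The total weight therefore stays below $em$, and each weight is doubled at most $\log_2(em)\le\Lambda-1$ times.

Fix $i\ge1$ and a recorded point $p$. It is $25\Lambda x$ plus at most $T$ steps. All but at most $\Lambda$ of these steps lie in $K_i-x/T$, and the others lie in $K_i-22x$ by step 4. So $p-(3\Lambda-1)x\in K_i$. The same holds for $K_0$ by step 2, and thus $x\le_Kp$. The bound $p\le_K2T^3x$ follows from $b\le_KT^2x$. Step 2 also gives $\tau(p)\le(25\Lambda+1)\tau(x)$.

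*The price.* Each mark is drawn after $\ell$ is determined. Summing over the low rounds before the first failure and using Eq. (6),

$$\mathbb E\sum_{\text{marked}}\ell\cdot v=\frac\pi{1-\pi}\,\mathbb E\sum_{\text{pushes}}\ell\cdot v\le2\pi\cdot6N\Gamma=384\,T\,\Gamma .$$

Without failure, at least $16T-12T=4T$ marked rounds are recorded. So the output has $\mathbb E[(\ell\cdot v)\mathbf 1\{\text{no failure}\}]\le96\Gamma$. Substituting the definition of $v$ completes the proof. ∎

## 5. ANALYSIS OF THE LEARNING ALGORITHM

We first relate $\Psi$ to the cost.

**Lemma 2.** *For any frame, the rounded vector $\hat{\mathbf w}$ of step 4 in Fig. 1 has cost at most $\frac94\Psi^2$ on every training example.*

*Proof.* Let $\bar y$ be the alignment decoded for example $i$, and let $a=(1,0,\mathbf a_i(\bar y))\in K^*$. We have $\hat{\mathbf w}\cdot\mathbf a_i(\bar y)\le0$ and $\|\mathbf a_i(\bar y)\|\le1$. Rounding moves a vector by at most $\sqrt n/2$, so $a\cdot x\le\frac32\tau(x)$. By Eq. (1), (P2) and (P3),

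$$\sqrt{\gamma(\bar y_i,\bar y)}\le a\cdot u\le\|a\|_\Sigma\,\|u\|_{\Sigma^{-1}}\le(a\cdot x)(g\cdot u)\le\tfrac32\Psi .\qquad∎$$

A stage fails if (F1), (F2) or (F3) occurs in it, or if one of the following does.

* **(F4)** An index $i$ leaves $G$ at call $j$ although $\Pr[X_j\in K_i]<0.9$.
* **(F5)** Some call removes fewer than half of the elements of $G$.

Without (F5), a stage makes $J\le\log_2m+1\le\Lambda$ calls.

**Lemma 3.** *Given that no earlier stage failed, stage $s$ fails with probability at most $\delta_s$.*

*Proof.* We show that each kind of failure is the first to occur with probability at most $2^{-\Lambda}\le\delta_s/8$. Sec. 6 does this for (F1). For (F2), the probability is at most $14\Lambda T^5(1-1/T)^{T^2}$. For (F3), Chernoff's bound gives $2\Lambda e^{-4T}$. For (F4), it is at most $m\Lambda\,0.9^{14\Lambda}\le m\Lambda4^{-\Lambda}$.

For (F5), note that Center and the drawing of the $r$ points use the list $I$ through a single oracle. Given a point, this oracle returns the least $i\in I$ whose cone misses the point, or reports that there is none. By Sec. 6, a run without failure makes at most $B$ oracle calls, where $B$ is polynomial in $n,s,\Lambda$ and does not depend on $M$. Stop the run if it exceeds this number.

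Fix the past and all random choices other than $I$. There are at most $(m+1)^B$ sequences of answers, and each determines the $r$ points. A fixed point that is missed by more than $|G|/(2r)$ of the cones indexed by $G$ lies in $K_I$ with probability at most $e^{-M/(2r)}$. Take

$$M=\big\lceil2r\,(B\ln(m+1)+\ln r+2\Lambda)\big\rceil .$$

The $r$ points lie in $K_I$. By a union bound, except with probability $e^{-2\Lambda}$ each is missed by at most $|G|/(2r)$ of these cones. In that case at least half of $G$ is removed. It remains to sum over at most $\Lambda$ calls. ∎

**Lemma 4.** *If a stage does not fail, Eq. (2) defines a frame with $x\le_Kx'\le_K20\Lambda T^3x$. Its value $\Psi'$ satisfies $\mathbb E[\Psi'\,\mathbf 1\{\text{no failure}\}]\le\Psi/2$.*

*Proof.* The bounds on $x'$ follow from Lemma 1, and $Z'$ is log-concave by Fact A.

For (P1), the covariance of $Z'$ is $\sum_j\hat C\hat C_j^{-1}C_j\hat C_j^{-1}\hat C\preceq\hat C$. By the Cauchy–Schwarz inequality and the definition of matching,

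$$\|\mathbb EZ'\|^2_{\hat C^{-1}}\le\sum_j\|\mathbb EX_j-p_j\|^2_{\hat C_j^{-1}}\le1 .$$

Hence $\mathbb EZ'Z'^\top\preceq2\hat C=\Sigma'$.

For (P2), it suffices to treat each cone $K_i$ separately, including $K_0$. Without (F4), some $j$ has $\Pr[X_j\in K_i]\ge0.9$. Let $a\in K_i^*$ be nonzero and put $\sigma=\|a\|_{C_j}$. Fact A gives

$$\Pr[a\cdot X_j<a\cdot\mathbb EX_j-\sigma/4]\ge1/e-1/4>0.1 .$$

Since $\Pr[a\cdot X_j<0]\le0.1$, we get $a\cdot\mathbb EX_j\ge\sigma/4$. Matching then gives $a\cdot p_j\ge\sigma/5$. Now $\Sigma'\preceq4C_j$, and all the points $p_1,\dots,p_J$ lie in $K$. Therefore

$$\|a\|_{\Sigma'}\le2\sigma\le10\,a\cdot p_j\le a\cdot x'.$$

For (P3), translating every $X_j$ by $v$ translates $Z'$ by $v$. The data processing inequality and Eq. (4) give $\mathrm{KL}(Z'+v\,\|\,Z')\le\sum_j\ell_j\cdot v=g'\cdot v$. Eq. (4) also gives $\|v\|^2_{\Sigma'^{-1}}\le\sum_j(\ell_j\cdot v)^2\le(g'\cdot v)^2$.

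Finally, Lemma 1 gives $\tau(x')\le260\Lambda^2\tau(x)$ and $\mathbb E[(g'\cdot u)\mathbf 1\{\text{no failure}\}]\le96\Lambda\Gamma(g\cdot u)/T$. The product of these bounds is $24960\Lambda^3\Gamma\Psi/T\le\Psi/2$. ∎

*Proof of Thm. 1.* For the analysis, let the stages continue after the output. By Lemma 3, some stage fails with probability at most $\sum_s\delta_s<\delta/2$. By Lemma 4 and Markov's inequality, the probability that the first $s_\star$ stages do not fail and yet leave $\frac32\Psi\ge\sqrt{\epsilon_0}$ is at most $6\sqrt{nk}\,2^{-s_\star}\le\delta/2$. Outside these two events, Lemma 2 shows that the algorithm has stopped by stage $s_\star$.

A stage uses $O(\Lambda(T+r))=O(\sqrt n\,\Lambda^4)$ iterations, and $\Lambda=O(\log(mns_\star/\delta))$. The remaining decodings serve the weighted samples and the tests against the lists of the current and previous stages. By Sec. 6 and the choice of $M$, their number is polynomial in $n,s_\star,\Lambda$. ∎

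*Proof of Thm. 2.* On the event of Thm. 1, Lemma 4 gives $\tau(x)\ge1$ and $\ln h(x)=O(\log^2(mnk/\delta))$. Since $\|\mathbf w(x)\|\le h(x)$, the output belongs to a fixed set $W$ of integer vectors with $\ln|W|=O(n\log^2(mnk/\delta))$. A vector whose cost reaches $\epsilon_0$ with probability $q$ fits $S$ with probability at most $e^{-qm}$. So with probability $1-\delta$, every vector of $W$ that fits $S$ has $q\le\ln(|W|/\delta)/m$. Its risk is at most $\epsilon_0+Lq$. ∎

## 6. EFFICIENT CALCULATION OF THE UPDATES

We now show how to draw the samples, compute the estimates, and find a matching $\ell$. Here "poly" means polynomial in $n$, $s$ and $\Lambda$. Arithmetic is over the reals.

**Fact D** [17, 11]. Let a log-concave density on $\mathbb R^D$ be given, up to a constant factor, by an evaluation oracle. Suppose we know a ball of radius $1/R$, with $R\ge2$, on which the normalized density is at least $1/R$. Then we can sample from it within total variation $\varepsilon$ using $\mathrm{poly}(D,\log R,\log(1/\varepsilon))$ evaluations.

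This is the rounding and sampling result of [17], started from a near-maximizer found by the ellipsoid method [11]. These algorithms depend polylogarithmically on the spread of the distribution and on its maximal density. Our hypothesis bounds both by $(DR)^{O(D)}$. Indeed, the set where the density is at least $1/(eR)$ is convex, contains the ball, and has volume at most $eR$. Also, on the half-size ball midway to the mode, the density is at least the geometric mean of $1/R$ and the maximum.

The mean of a log-concave distribution with covariance $C$ can be estimated within $\varepsilon$ in the norm $\|\cdot\|_{C^{-1}}$, and $C$ itself within a factor of $2$. With failure probability $\delta'$, this takes $\mathrm{poly}(d,1/\varepsilon,\log(1/\delta'))$ samples [18]. In particular, step 1 of Fig. 2 needs poly samples, because $\mu$ and $Z$ have covariance at most $T^2\Sigma$.

We couple every draw with an exact one. Failure (F1) means that a draw differs from its exact copy or that an estimate misses its stated accuracy. A stage needs only poly draws and estimates, so we can make (F1) have probability at most $2^{-\Lambda}$. It remains to give the matching routine and to check the hypothesis of Fact D.

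**Matching a point.** Let $p$ be a point to be matched. By the proof of Lemma 1 and by Lemma 4 for the earlier stages, $p-x_0\in K_I$ and $\tau(p)+h(p)\le e^{\mathrm{poly}}$. In particular, the ball of radius $1/2$ around $p$ lies in $K_I$.

We run a damped Newton method on $\Phi(\ell)=F(\ell)+\ell\cdot p$. Start from $\ell=(1,1,\mathbf 0)/(\tau(p)+h(p))$. Since $\tau(\xi)+h(\xi)\ge\|\xi\|/\sqrt2$ on $K_0$, the initial value of $\Phi$ is at most poly. Jensen's inequality on the ball around $p$ shows that $\Phi\ge-\mathrm{poly}$ everywhere.

Let $\varepsilon=1/(20\Lambda)$. At each step, compute estimates with $\|\tilde c-c_\ell\|_{C_\ell^{-1}}\le\varepsilon/10$ and $C_\ell\preceq\tilde C\preceq2C_\ell$. Put $\rho=\|\tilde c-p\|_{\tilde C^{-1}}$. If $\rho\le\varepsilon/2$, then $\ell$ matches $p$ and we stop. Otherwise add to $\ell$ the vector

$$\theta=\frac{\varepsilon}{5\rho}\,\tilde C^{-1}(\tilde c-p),$$

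which has $\|\theta\|_{C_\ell}\le\varepsilon/5$. By self-concordance [19, Sec. 4.1],

$$\Phi(\ell+\theta)-\Phi(\ell)\le\theta\cdot(p-c_\ell)+\|\theta\|^2_{C_\ell}\le\frac\varepsilon5\Big(-\frac\varepsilon2+\frac\varepsilon{10}+\frac\varepsilon5\Big)=-\frac{\varepsilon^2}{25}.$$

So the method stops after poly steps.

If $\xi$ is within $1/4$ of $p/2$, then both $\xi$ and $p-\xi$ lie in $K_I$. For every iterate $\ell$, the density of $\nu_{I,\ell}$ at such a point is therefore at least $e^{-\Phi(\ell)}\ge e^{-\mathrm{poly}}$. Thus Fact D applies, and each evaluation is one test against $K_I$. None of these bounds depends on the length of $I$. This gives the bound $B$ used in Lemma 3.

**Sampling from $\mu$.** The distribution $\mu$ is the law of $Z$ multiplied by $e^{-U}$. Here $U$ is the initial quadratic plus a convex function that vanishes at $0$ and is poly-Lipschitz in $\|\cdot\|_{\Sigma^{-1}}$. In particular, $U\ge-\mathrm{poly}$.

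After the first stage, $Z$ is an affine function of the tuple $(X_1,\dots,X_J)$ of the previous stage. We sample the tuple from its product density multiplied by $e^{-U(Z)}$, which is log-concave, and apply the affine map. If each $X_j$ is within $1/4$ of $p_j/2$, then Eqs. (3) and (4) give

$$\|p_j-X_j\|_{C_j^{-1}}\le\ell_j\cdot(p_j-X_j)\le2d .$$

So $U(Z)\le\mathrm{poly}$ on this set, and the normalized density there is at least $e^{-\mathrm{poly}}$. Hence Fact D applies. In the first stage the density of $Z$ is explicit, and the unit ball serves the same purpose.

## 7. A MATCHING LOWER BOUND

We now prove Thm. 3. In this section $T$ denotes $T_0$, and

$$\eta=\frac1{4T},\qquad\alpha=\frac1{2\sqrt T}.$$

**The examples.** Write a weight vector as $\mathbf w=(w_0,w')$ with $w'\in\mathbb R^{n-1}$. Let $e_1,\dots,e_T$ be a uniformly random orthonormal system in $\mathbb R^{n-1}$. Independently, let $i_1,\dots,i_T$ be independent uniform indices in $\{1,\dots,m\}$. Fix a cubic grid in $\mathbb R^{n-1}$ whose cells have diameter at most $\eta$, and let $\mathcal Q$ be the set of its points in the unit ball. For $0\le t\le T$ and $q\in\mathcal Q$, put

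$$\psi_t(q)=\frac1{\sqrt T}\sum_{j\le t}\max\{0,\,|q\cdot e_j|-\eta\}\ \in[0,1].$$

The true alignment of each example has feature vector $0$. Each wrong alignment has cost $\epsilon_0$ and feature vector $-a/6$, where $a$ is one of the following.

* *Walls*, present in every example. For each $q\in\mathcal Q$ there is an inner wall $a=(\alpha+\psi_T(q),-q)$ and an outer wall $a=(2,-q)$.
* *Links.* Link $j$ is present only in example $i_j$. It is $a_1=(\alpha/T-2\alpha,\,e_1)$ for $j=1$, and $a_j=(\alpha/T,\,e_j-e_{j-1})$ for $j\ge2$.

The decoder minimizes $\mathbf w\cdot a$, with $a=0$ for the truth. It breaks ties by a fixed order, with walls first, then links, and the truth last. Thus $\mathbf w$ fits $S$ exactly when $\mathbf w\cdot a>0$ for all walls and links.

All these vectors have norm at most $3$. Let $\mathbf u=(1,T^{-1/2}\sum_je_j)$. Its product with every link is $\alpha/T$. Its product with every wall is at least $\alpha-\eta\sqrt T=\alpha/2$. So $\mathbf w^\star=6\sqrt{\epsilon_0}\,(T/\alpha)\,\mathbf u$ satisfies Eq. (1), with $\|\mathbf w^\star\|^2/\epsilon_0=288T^3\le k$.

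**A truncated decoder.** By averaging, it suffices to bound the success probability of a deterministic algorithm on this random problem. We run the algorithm against a modified decoder, which keeps a counter $t$, initially $0$.

On a query $(i,\mathbf w)$, the modified decoder uses $\psi_t$ in place of $\psi_T$. It considers only those links of example $i$ whose index is at most $t+1$. Afterwards it increments $t$ if $t<T$ and $i=i_{t+1}$. A query made at counter $t$ is therefore determined by the indices $i_j$ and by $e_1,\dots,e_t$.

For such a query, let $w_\perp$ be the component of $w'$ orthogonal to $e_1,\dots,e_t$. Let $\omega$ be the least value of $\mathbf w\cdot a$ over the truncated walls, and let $q$ be the grid point of the first wall that attains it. Call the query *typical* if

$$|w'\cdot e_j|\le\eta\|w_\perp\|\quad\text{and}\quad|q\cdot e_j|\le\eta\qquad\text{for all }j>t .$$

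Apply the same definition to the output.

Given $e_1,\dots,e_t$, each later $e_j$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. By the standard bound on spherical caps, each of these inequalities fails with probability at most $2e^{-n\eta^2/4}\le1/(8mn)$. There are at most $2T(mT/8+1)\le mn/2$ inequalities. So all queries and the output are typical with probability at least $15/16$.

**The two decoders agree on typical queries.** Consider first the walls. If $w_0<0$, each outer wall beats its inner wall under both decoders, so $\psi$ plays no role. If $w_0\ge0$, passing from $\psi_t$ to $\psi_T$ can only raise the values, and it leaves the winning wall unchanged. In both cases the best wall and its feature vector are the same.

Next we claim that

$$\omega\le\alpha w_0-\tfrac12\|w_\perp\| .\tag{7}$$

Take a grid cell that contains $w_\perp/(2\|w_\perp\|)$, or the origin if $w_\perp=0$. One of its vertices $q'$ has $q'\cdot w'\ge\frac12\|w_\perp\|$. This vertex lies in $\mathcal Q$ and has $\psi_t(q')=0$. Its inner wall proves Eq. (7).

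A link that the truncated decoder ignores has $j\ge t+2$. Typicality and Eq. (7) give

$$\mathbf w\cdot a_j\ge\frac{\alpha w_0}T-2\eta\|w_\perp\|\ge\frac\omega T .$$

If $\omega\le0$, this link loses to the best wall. If $\omega>0$, it loses to the truth. So ignoring it does not change the answer.

**Success requires the whole chain.** Suppose that the output is typical and fits $S$, and that $t<T$. Then $\omega>0$, so Eq. (7) gives $w_0>0$ and $\|w_\perp\|<2\alpha w_0$. Summing $\mathbf w\cdot a_j>0$ over all the links gives $w'\cdot e_T>\alpha w_0$. But typicality gives $w'\cdot e_T\le\eta\|w_\perp\|<\alpha w_0$, a contradiction.

Finally, when the counter first equals $t<T$, the index $i_{t+1}$ is uniform and independent of the past. Until it is queried, the answers do not depend on it. So, with conditional probability at least $1/2$, the counter stays at $t$ for more than $m/2$ queries. To reach $T$ within $mT/8$ queries, fewer than $T/4$ of the $T$ waits can be this long. By Hoeffding's inequality, this has probability at most $e^{-T/8}\le e^{-2}$.

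The success probability is therefore at most $1/16+e^{-2}<1/4$. This proves Thm. 3. ∎

## 8. FUTURE WORK

The additive term in Thm. 1 is large, because it relies on general-purpose sampling and on a crude count of transcripts. It is natural to ask whether $\tilde O(m\sqrt n+n)$ decodings suffice for all $m$. The logarithmic factors are also open. In particular, Thm. 3 does not show that $\sqrt n$ must be multiplied by $\log k$. A last question is whether the dynamic program behind the decoder can be opened up to give a practical method with a comparable number of iterations.
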